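# Homogeneous Incidence Networks Miss Homology at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A network on a simplicial complex may keep one feature for each unordered set of nodes, or one for each flag of nested faces. These are the homogeneous and inhomogeneous incidence networks of Albooyeh, Bertolini and Ravanbakhsh, who proved that, at equal order, inhomogeneous linear layers span more features. We ask whether depth, nonlinearity and a higher order can close this gap, and prove that they cannot. Two three-dimensional complexes on twelve nodes have different Betti numbers, yet every homogeneous network gives them the same output, even one that keeps a feature on every subset of nodes. Inhomogeneous networks of twice the input order compute all Betti numbers. The failure survives two standard repairs. There are five-dimensional complexes of bounded degree on $N$ nodes whose Betti numbers stay hidden when layers may inspect arbitrary substructures with fewer than $N/4$ nodes. A further pair defeats oriented features and Hodge Laplacian filters at every order.

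## 1 Introduction

A simplicial complex or hyper-graph has two natural tensor representations (Albooyeh et al., 2019). The homogeneous one (H-TENSOR) is strongly symmetric, so an entry depends only on the *set* of nodes in its index. The inhomogeneous one (I-TENSOR) has one axis per face dimension, and its entries are indexed by flags. Each comes with a pooling and broadcasting layer $f$ that is equivariant to permutations $g$ of the nodes,

$$f(g\cdot x)=g\cdot f(x).$$

We call the resulting deep models H-NETWORKS and I-NETWORKS.

Albooyeh et al. show that the two layers span the same linear features on graphs, and that the inhomogeneous layer spans more in higher dimensions. This does not decide between the deep models. A nonlinear network might recover the missing features, and its hidden tensors may have a higher order than its input. The homogeneous model is attractive at high order $K$: it has $O(K^3)$ parameters per pair of channels instead of $2^K$, and it stores one feature per $K$-set instead of $K!$. Raising the order is also the standard remedy for limited expressiveness, since networks on ordered tuples eventually become universal (Maron et al., 2019; Keriven & Peyré, 2019). So how high an order does an H-NETWORK need in order to match a given I-NETWORK?

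We prove that no order is enough, and that what is lost includes homology. The cause is visible in a square. A corner selects one of the two diagonals, and a side selects one of the two pairs of parallel sides. A flag, that is, a corner on a side, makes both selections. No subset of the corners does. We build complexes whose homology depends on making the two selections together.

Our first example is small enough that a model could separate it by looking up the isomorphism types of substructures, as set-based graph networks do. We therefore also construct large complexes of fixed dimension on which such lookups do not help, even when they are repeated in every layer and cover almost a quarter of the nodes. Table 1 collects the results.

**Table 1:** Can the model determine the Betti numbers of complexes with $N$ nodes and at most $D$ nodes per face?

| MODEL | ORDER | BETTI NUMBERS | COUNTEREXAMPLE | THEOREM |
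|---|---|---|---|---|
| Inhom. | $2D$ | yes | | 3.1 |
| Hom. | any | no | $D=4$, $N=12$ | 3.2 |
| Hom. + substructures of size $<N/4$ | any | no | $D=6$, $N$ arbitrarily large | 4.1 |
| Hom. + orientation | any | no | $D=6$, $N=17$ | 4.2 |

## 2 Related Works

Features on unordered sets are used by the $k$-GNN of Morris et al. (2019), by the set hierarchy of Zhao et al. (2022), who raise the question of how it compares with the tuple hierarchy, and by simplicial message passing (Bodnar et al., 2021). Eitan et al. (2025) use coverings to show that message passing on the cells of a complex cannot detect homology, and they restore full expressiveness with tensors over tuples of cells. Other hierarchies for complexes and hyper-graphs are studied by Akbari et al. (2026) and Jiang et al. (2026). Our lower bounds apply to all levels of the homogeneous hierarchy at once.

There are three close combinatorial precedents. Kocay (1987) constructed hyper-graphs that cannot be reconstructed from their proper induced substructures, which limits models that pass information only from smaller to larger sets. Proper Jordan schemes (Muzychuk et al., 2022) show that refinement on unordered pairs can be weaker than refinement on ordered pairs. Eberhard (2023) found highly regular partitions of the power set of eight points that are not orbit partitions. This is the closest precedent we know for Theorem 3.2(a).

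We borrow two ideas. The parity rules in Theorem 3.2 are the non-signalling boxes of Popescu & Rohrlich (1994) and their multipartite versions (Barrett & Pironio, 2005). Atserias et al. (2019) earlier related non-signalling correlations to colour refinement. The movable parity defect in Theorem 4.1 comes from Cai et al. (1992). Their defect evades a bounded number of ordered nodes, whereas ours evades an arbitrary unordered set and is caught by a bounded number of ordered nodes.

## 3 Incidence Networks of Arbitrary Order

Let $V$ be a set of $N$ nodes. An input is a function $x:2^V\to\mathbb R$ that vanishes on sets with more than $D$ nodes. Permutations act by $(gx)(gS)=x(S)$. We identify a hyper-graph or simplicial complex with the indicator of its hyper-edges or faces, and write $b_d$ for the $d$-th rational Betti number. All networks are deterministic and receive no node identifiers. A network *separates* two inputs if its outputs on them differ.

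### 3.1 Pooling & Broadcasting on Sets and Flags

**H-NETWORK.** A strongly symmetric tensor of order $K$ assigns a feature vector $h(S)$ to each set with at most $K$ nodes, whether or not it is a face. The homogeneous layer combines the operators

$$(L_{(ab),i}\,h)(S)=\sum_{I\subseteq S,\ |I|=i}\ \ \sum_{T\supseteq I,\ |T|=b}h(T),\qquad |S|=a. \tag{1}$$

Our lower bounds allow a more general model. An H-NETWORK starts from $h=x$, applies any finite number of steps

$$h'(S)=\varphi\Big(|S|,\ h(S),\ \{\!\{h(S\setminus v):v\in S\}\!\},\ \{\!\{h(S\cup v):v\notin S\}\!\}\Big) \tag{2}$$

to *all* $S\subseteq V$, and outputs $h(\emptyset)$. Double braces denote multisets. The function $\varphi$ is arbitrary and may change between steps.

Up to the factor $(a-i)!\,(b-i)!$, the operator (1) consists of $b-i$ steps that sum the second multiset, followed by $a-i$ steps that sum the first. Hence (2) covers homogeneous networks of every order, depth, width and nonlinearity. It also covers versions masked to the faces of the input.

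**I-NETWORK.** At order $K\le N$, features live on the flags $F_1\subset\dots\subset F_K\subseteq V$ with $|F_i|=i$. The input channels are $x(F_1),\dots,x(F_K)$. For $P\subseteq\{1,\dots,K\}$, pooling and broadcasting over $P$ sums a channel over the flags that agree with the given flag outside $P$. A layer combines these $2^K$ operations linearly across channels, adds a bias and applies a ReLU. The output is a linear function of the features pooled over all flags.

### 3.2 Can a higher order close the gap?

We first record what the inhomogeneous model can do.

**Theorem 3.1 (I-NETWORKS compute homology).** *For all $N\ge 2D$, an I-NETWORK of order $2D$ outputs the Betti numbers of every simplicial complex with $N$ nodes and at most $D$ nodes per face.*

*proof sketch.* Flags are ordered tuples, and pooling can permute their entries and sum them out. This suffices to compute the traces of the powers of $\partial^{\top}\partial$, which determine the rank of the boundary map $\partial$. The use of traces is standard in descriptive complexity (Holm, 2010). See Appendix A.1.

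Our lower bounds share one gadget.

**Definition 1 (Square).** A *square* is a copy of $\mathbb Z_4$. Its *points* are the sets $\{p\}$, its *sides* are the sets $\{p,p+1\}$, and its *symmetries* are the eight maps $p\mapsto t\pm p$. The point $\{p\}$ and the side $\{p,p+1\}$ have *value* $p \bmod 2$. A symmetry $g$ adds a constant $\chi_0(g)\in\mathbb Z_2$ to the values of all points, and a constant $\chi_1(g)$ to the values of all sides.

**Lemma 1.** *Every side is preserved by a symmetry with $(\chi_0,\chi_1)=(1,0)$. Every other subset of a square is preserved by a symmetry with $(\chi_0,\chi_1)=(0,1)$.*

*Proof.* For the side $\{p,p+1\}$, use $q\mapsto 2p+1-q$. Any other subset is $\emptyset$, $\{p\}$, $\{p,p+2\}$, $\mathbb Z_4\setminus\{p\}$ or $\mathbb Z_4$, and is preserved by $q\mapsto 2p-q$. ∎

**Theorem 3.2 (No homogeneous order suffices).**

*(a) There are two hyper-graphs on 8 nodes, with hyper-edges of size at most 4, that an I-NETWORK of order 4 separates and no H-NETWORK separates.*

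*(b) There are two 3-dimensional simplicial complexes on 12 nodes, with $b_3=2$ and $b_3=0$, that no H-NETWORK separates. In both, every triangle lies in exactly two tetrahedra.*

*(c) If $4$ divides $N$, there are at least $2^{2^{N/4}}/N!$ pairwise non-isomorphic hyper-graphs on $N$ nodes on which every H-NETWORK is constant.*

*proof sketch.* A hyper-edge takes a point or a side from each of several squares. Its values must have a prescribed sum, which depends on which squares contribute a side. When a step (2) turns a side into another subset, or the reverse, Lemma 1 lets us change the prescribed sum for the new set while preserving the old set. The network therefore never compares two prescriptions. See Appendix A.2.

Part (a) uses the inhomogeneous model at the order of its input, as originally proposed. The corresponding statement for graphs would refute the reconstruction conjecture, which says that a graph with at least three nodes is determined by the multiset of its node-deleted subgraphs (Kelly, 1957).

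**Claim 1.** *If the reconstruction conjecture holds, H-NETWORKS separate any two non-isomorphic graphs on $N$ nodes.*

*Proof.* The input gives the isomorphism type of the subgraph induced on each set of at most two nodes. By the conjecture, the types on the sets $S\setminus v$ determine the type on any larger $S$. Repeated steps (2) thus compute the type on $V$ and pass it down to $\emptyset$. ∎

## 4 Stronger Homogeneous Models

### 4.1 Substructure Features

Set-based graph networks give each set the isomorphism type of its induced substructure. The next definition allows this in every layer, applied to the current features.

**Definition 2 (Set layer).** The *view* of a tuple $v$ of $r$ distinct nodes is the table $\big(h(\{v_i:i\in I\})\big)_{I\subseteq\{1,\dots,r\}}$. A *set layer of reach $r$* replaces $h(S)$, for $|S|\le r$, by an arbitrary function of $|S|$ and the multiset of views of all such tuples whose first $|S|$ entries enumerate $S$. Larger sets keep their features.

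If $x$ is kept as a channel, a set layer can compute the isomorphism type of $S$ and count all substructures on at most $r$ nodes with $S$ marked. It can also aggregate arbitrary messages from sets $T$ with $|S\cup T|\le r$, using the joint isomorphism type of $S$ and $T$. For example, a $k$-GNN layer has reach $k+1$. Within a layer, the model has full access to ordered tuples. Only the state kept between layers is unordered.

**Theorem 4.1 (Unordered states lose homology).** *Let $m\ge10$ be an integer not divisible by 3, and let $N=4m$. There are two 5-dimensional simplicial complexes on $N$ nodes, with each node in $O(1)$ faces, such that:*

*(a) their Betti numbers $b_5$ differ by one, so an I-NETWORK of order 12 separates them;*

*(b) no network composed of steps (2) and set layers of reach less than $N/4$ separates them, at any depth.*

*proof sketch.* We arrange $m$ squares in a ring and impose a parity rule on every four consecutive squares. The two complexes differ in one rule. Whatever a set does in a square, Lemma 1 lets this defect cross the square, either by one position or by three. A majority argument shows that these moves connect at least two thirds of the positions. So the defect can always be moved to where a layer does not see it. An explicit 5-chain travels around the ring and closes to a cycle in exactly one of the complexes. See Appendix A.3.

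On hyper-graphs of bounded degree and bounded hyper-edge size, therefore, no fixed level of the set-based hierarchy contains the twelfth level of the ordered one.

### 4.2 Orientation

Homology is defined through oriented faces, and some simplicial networks use oriented features (Ebli et al., 2020; Bodnar et al., 2021).

**Definition 3 (Oriented H-NETWORK).** Besides $h$, the network keeps a feature $\omega$ on the orderings of every set. This feature changes sign under transpositions and is initially zero. The network may apply three kinds of operation:

- a step (2) on $h$;
- the boundary or coboundary operator of the complete complex on chosen channels of $\omega$;
- a pointwise map $(h,\omega)\mapsto(\varphi(h,\omega),\psi(h,\omega))$, with $\varphi$ even and $\psi$ odd in $\omega$. On sets with at most one node, pointwise maps are unrestricted.

Since $\psi$ can multiply by $x$, this includes polynomial filters in the Hodge Laplacians of the input.

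**Theorem 4.2 (Orientation does not restore homology).** *There are two 5-dimensional simplicial complexes on 17 nodes, one with $b_5>0$ and one with $b_5=0$, that no oriented H-NETWORK separates.*

*proof sketch.* We add an edge of a two-coloured $K_5$ to each parity rule of Theorem 3.2(b). The rules are then invisible on sets with at most one node in $K_5$, and oriented features vanish on all other sets. See Appendix A.4.

## Conclusion

Depth and order cannot remove the advantage of inhomogeneous incidence networks. Homogeneous networks are not universal at any order and do not determine Betti numbers, even with substructure features or orientation. Inhomogeneous networks determine them at an order that depends only on the dimension. Our examples begin in dimension three, and an example among graphs would refute the reconstruction conjecture. We have not settled dimension two.

## A Proofs

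### A.1 Proof of Theorem 3.1

Fix $K\le N$ and consider the finitely many inputs with values in $\{0,1\}$. Identify a flag with the tuple $v$ of distinct nodes for which $F_i=\{v_1,\dots,v_i\}$. Call an input-dependent function of such tuples a *channel* if it is a linear combination of the features of some I-NETWORK.

Networks can run in parallel and carry values forward, because $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. A ReLU network interpolates any function on a finite set, so channels are closed under arbitrary pointwise functions. Pooling over a single axis $i<K$ adds to a channel its copy with $v_i$ and $v_{i+1}$ exchanged. Channels are therefore also closed under permutations of positions.

Call a function $G$ on $V^K$ *computable* if $v\mapsto G(v_{\pi(1)},\dots,v_{\pi(K)})$ is a channel for every map $\pi$ from $\{1,\dots,K\}$ to itself.

**Lemma 2.** *The functions $\mathbf 1[v_i=v_j]$ and $x(\{v_1,\dots,v_d\})$, for $1\le d\le K$, are computable. Computable functions are closed under pointwise functions, re-indexing of arguments, and summation over an argument.*

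*Proof.* Everything except summation follows from the preceding remarks. Consider $\sum_w G(v_{\pi(1)},\dots,v_{\pi(K-1)},w)$. After permuting positions, we may assume that $\pi(1),\dots,\pi(K-1)$ take exactly the values $1,\dots,d$, where $d<K$. Each term with $w\in\{v_1,\dots,v_d\}$ is a channel. For the other terms, pool the channel $G(v_{\pi(1)},\dots,v_{\pi(K-1)},v_{d+1})$ over the axes $d+1,\dots,K$. This counts each remaining $w$ the same positive number of times. ∎

Now let $K=2D$ and $d\le D$. For $u,v\in V^d$, let $\{v\}$ be the set of entries of $v$, and let $v[i\leftarrow w]$ be $v$ with its $i$-th entry replaced by $w$. Define

$$M_0(u,v)=x(\{v\})\det\big(\mathbf 1[u_i=v_j]\big)_{i,j},\qquad M_{t+1}(u,v)=x(\{v\})\sum_{i=1}^d\sum_{w\in V}M_t(u,v[i\leftarrow w]).$$

These functions are computable by Lemma 2. Regard chains on faces with $d$ nodes as alternating functions $G$, with boundary $(\partial G)(v_2,\dots,v_d)=\sum_wG(w,v_2,\dots,v_d)$. Then $M_0$ is the identity matrix on oriented faces, and the recursion applies $\partial^\top\partial$. Hence

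$$\sum_u M_t(u,u)=d!\ \mathrm{tr}\,(\partial^\top\partial)^t.$$

The traces for $0\le t\le\binom Nd$ determine the number of faces and the spectrum of $\partial^\top\partial$, and thus the rank of $\partial$. These numbers, for all $d\le D$, determine the Betti numbers. A final pointwise function outputs them. ∎

### A.2 Proof of Theorem 3.2

Let $V$ be the disjoint union of squares $Q_1,\dots,Q_m$ and a set $R$. Let $\Gamma$ be the product of the symmetry groups of the squares, acting trivially on $R$. The *setting* of $S\subseteq V$ is the vector $s(S)\in\{0,1\}^m$ with $s_i(S)=1$ exactly when $S\cap Q_i$ is a side. Settings are $\Gamma$-invariant.

The group $\Gamma$ acts on functions $f:\{0,1\}^m\to\mathbb Z_2$ by

$$(gf)(s)=f(s)+\sum_i\chi_{s_i}(g_i).$$

Call a family of inputs $(x_f)$, indexed by all such functions, *admissible* if $gx_f=x_{gf}$ for all $g\in\Gamma$, and $x_f(S)$ depends on $f$ only through $f(s(S))$.

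**Lemma 3.** *Every H-NETWORK is constant on an admissible family.*

*Proof.* Let $h_f$ be the features on input $x_f$. Equivariance gives $h_{gf}(gS)=h_f(S)$. We show that each step preserves the following property, which holds at the input:

$$h_f(S)\text{ depends on }f\text{ only through }f(s(S)). \tag{3}$$

Fix $S$ with setting $s$, and let $f(s)=f'(s)$. A *neighbour* of $S$ is a set that differs from it in one node. Its setting is either $s$ or some $s^i$, the vector $s$ with its $i$-th coordinate flipped. By (3), the features $h_f$ and $h_{f'}$ agree on $S$ and on its neighbours of setting $s$.

Fix $i$. By Lemma 1 there is a $g\in\Gamma$, acting only on $Q_i$, such that

$$gS=S,\qquad \chi_{1-s_i}(g_i)=f(s^i)+f'(s^i).$$

We take the identity if the right-hand side is zero. Then $(gf)(s^i)=f'(s^i)$, so every neighbour $T$ of setting $s^i$ satisfies

$$h_f(T)=h_{gf}(gT)=h_{f'}(gT).$$

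The map $g$ permutes these neighbours and preserves their sizes. Both multisets in (2) are therefore the same for $f$ and $f'$, which proves (3) after the step.

In particular, the output depends only on $f(0,\dots,0)$. Rotating $Q_1$ by one position has $\chi_0=\chi_1=1$, so it carries $x_f$ to $x_{f+1}$. The output therefore does not depend on $f(0,\dots,0)$ either. ∎

#### A.2.1 Proof of statements (a) and (c)

Take $R=\emptyset$. Let the hyper-edges of $x_f$ be the sets $S$ that meet every square in a point or a side, and whose values sum to $f(s(S))$. This family is admissible. Its $2^{2^m}$ members are distinct, and an isomorphism class contains at most $N!$ of them. Lemma 3 gives (c).

For (a), take $m=2$ and compare $f=0$ with $f(s)=s_1s_2$. By Lemma 2, an I-NETWORK of order 4 can count the tuples of distinct nodes $(p,p',q,q')$ for which

$$\{p,p'\},\quad\{p,p',q\},\quad\{p,p',q'\},\quad\{p,p',q,q'\}$$

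are all hyper-edges. For $f=0$ such a tuple exists: take $p,q=0,1$ in $Q_1$ and $p',q'=0,1$ in $Q_2$. In any such tuple, the four sets combine one point or one side of $Q_1$ with one point or one side of $Q_2$ in all four ways. Each value occurs twice, so adding the four parity rules gives $\sum_sf(s)=0$. This fails for $f=s_1s_2$. ∎

#### A.2.2 Proof of statement (b)

Take $m=2$. Extend each square to an octahedral graph by adding two poles $n_0,n_1\in R$ and the eight *spokes* $\{p,n_z\}$. Colour each side by its value, and colour the spoke $\{p,n_z\}$ by $p+z \bmod 2$. The spokes of colour 0, together with the sides of colour 0 or of colour 1, form the respective Hamiltonian cycles

$$H:\ 0\to1\to n_1\to3\to2\to n_0\to0,\qquad H':\ 0\to n_0\to2\to1\to n_1\to3\to0.$$

Rotating the square by one position exchanges the colours. So the spokes of either colour and the sides of either colour always form a Hamiltonian cycle.

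Let $X_f$ be the complex generated by the tetrahedra $S=e\cup e'$, with one edge from each octahedron, whose two colours sum to $f(s(S))$. For a fixed edge in one octahedron, the permitted edges in the other form a Hamiltonian cycle. Hence every triangle consisting of an edge of one octahedron and a node of the other lies in exactly two tetrahedra. The faces of dimension at most 2 are thus independent of $f$, and the family is admissible. By Lemma 3, it remains to compute $b_3$ for $f=0$ and $f=s_1s_2$.

A 3-chain is a matrix $z(e,e')$ indexed by oriented edges and supported on the permitted pairs. It is a cycle exactly when each row and each column is a 1-cycle.

For $f=0$, a row or column indexed by an edge of colour $c$ is a multiple of the Hamiltonian cycle of colour $c$. There is one free parameter for each colour, so $b_3=2$.

For $f=s_1s_2$, consider the edges $u=[0,n_0]$, $w=[1,n_1]$ and $t=[0,1]$, all of colour 0. Their coefficients in $H$ are $-1,1,1$. The coefficients of $u$ and $w$ in $H'$ are both $1$. Column $t$ is a multiple of $H'$, while rows $u,w$ and column $w$ are multiples of $H$. Therefore

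$$z(w,t)=z(u,t)=z(u,w)=-z(w,w)=-z(w,t).$$

So row $w$ vanishes. Every column of colour 0 is a multiple of $H$ or $H'$, and both contain $w$, so these columns vanish. Rotating both squares by one position preserves $X_f$ and exchanges the colours. The columns of colour 1 therefore vanish too, and $b_3=0$. ∎

### A.3 Proof of Theorem 4.1

Take squares $Q_i$ for $i\in\mathbb Z_m$, with $R=\emptyset$, and define $\Gamma$ and settings as above. For $c\in\mathbb Z_2^m$, let $Y_c$ be generated by the following facets, each with six nodes, for all $j\in\mathbb Z_m$.

- **Facets of junction $j$:** a point of $Q_{j-2}$, a side of $Q_{j-1}$, a side of $Q_j$ and a point of $Q_{j+1}$, with values summing to $c_j$.
- **Plain facets of the first kind:** any sides of $Q_{j-1}$, $Q_j$ and $Q_{j+1}$, one from each.
- **Plain facets of the second kind:** any side of $Q_j$, with one point from each of $Q_{j-2}$, $Q_{j-1}$, $Q_{j+1}$ and $Q_{j+2}$.

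Each node lies in a bounded number of faces. Both values occur among the points of a square, and among the two sides through any point. So every proper subset of a set of junction shape is a face, and only the junction facets depend on $c$.

Let $\delta_j$ be the $j$-th unit vector. For $g\in\Gamma$ we have $gY_c=Y_{c'}$, where

$$c'=c+\sum_i\Big(\chi_1(g_i)\,(\delta_i+\delta_{i+1})+\chi_0(g_i)\,(\delta_{i-1}+\delta_{i+2})\Big). \tag{4}$$

Write $Y$ for the complex with $c=0$, and $Y^j$ for the one with $c=\delta_j$. By (4), the complexes $Y^j$ are carried to one another by elements of $\Gamma$. Our pair is $Y$ and $Y^0$.

#### A.3.1 Moving the defect

For a setting $s$, let $G(s)$ be the graph on $\mathbb Z_m$ with the edge $\{i,i+1\}$ whenever $s_i=0$, and the edge $\{i-1,i+2\}$ whenever $s_i=1$.

**Lemma 4.** *The graph $G(s)$ has a component with at least $2m/3$ vertices. This component contains every $i$ with $s_i=0$.*

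*Proof.* If all $s_i=1$, the graph is a single cycle, since $3$ does not divide $m$. Otherwise choose $k$ with $s_k=0$, and let $u$ be the indicator of the component of $k$. For every $i$, either $u_i=u_{i+1}$ or $u_{i-1}=u_{i+2}$. In both cases

$$\mathrm{majority}(u_{i-1},u_i,u_{i+1})=\mathrm{majority}(u_i,u_{i+1},u_{i+2}).$$

The majority is therefore constant around the ring, and it equals 1 because $u_k=u_{k+1}=1$. So the component contains at least two of every three consecutive vertices. If $s_i=0$, then $u_i=u_{i+1}$ equals the majority, which is 1. ∎

Call this component the *core* of $s$, or of any set $S$ with setting $s$. For $j,l$ in the core of $S$, multiply the symmetries given by Lemma 1 along a path from $l$ to $j$. By (4), this gives an element $g\in\Gamma$ with

$$gS=S,\qquad gY^l=Y^j. \tag{5}$$

#### A.3.2 Proof of statement (b)

Let $h$ and $h^j$ be the features on $Y$ and $Y^j$. We prove by induction on the layers that

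$$h(S)=h^j(S)\quad\text{for every }S\text{ and every }j\text{ in the core of }S. \tag{6}$$

The core of $\emptyset$ is all of $\mathbb Z_m$, so (6) proves the statement.

**Input.** The complexes $Y$ and $Y^j$ differ only on sets with the shape of junction $j$. For such a set, $s_{j-1}=s_j=1$ and $s_{j-2}=s_{j+1}=0$. Then $j$ is isolated in $G(s)$, so it is not in the core.

**A step (2).** Fix $S$ with setting $s$, a vertex $j$ in its core, and a square $Q_i$. The neighbours $T$ that differ from $S$ in $Q_i$ have setting $s$ or $s^i$. By Lemma 4, the cores of these two settings share a vertex $l$. Choose $g$ as in (5). By induction and equivariance,

$$h(T)=h^l(T)=h^j(gT).$$

The map $g$ permutes these neighbours and preserves their sizes. Taking all $i$ together, the multisets in (2) agree.

**A set layer of reach $r<m$.** Fix $S$ with $|S|\le r$ and $j$ in its core. Group the tuples in Definition 2 by the set of squares that they meet. For one such group, choose a square $Q_l$ that its tuples miss. Every subset of the entries of such a tuple has $s_l=0$, so it has $l$ in its core. This applies in particular to $S$, so we may choose $g$ as in (5).

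By induction, the view of each tuple $v$ of the group is the same on $Y$ and $Y^l$. By equivariance, it equals the view of $gv$ on $Y^j$. Since $g$ preserves $S$ and every square, it permutes the group. The multisets of views therefore agree. ∎

#### A.3.3 Proof of statement (a)

There are no 6-dimensional faces, so $b_5$ is the dimension of the space of 5-cycles. We split the chains into $\Gamma$-invariant summands that the boundary map respects. If the chains of a summand involve no facet of some junction $l$, then this summand has the same cycles in $Y$ and $Y^l$. Since an element of $\Gamma$ carries $Y^l$ to $Y^0$, it contributes equally to $b_5(Y)$ and $b_5(Y^0)$. We show that this disposes of all summands but one.

**First splitting.** The half-turns $p\mapsto p+2$ of the squares are commuting involutions in the centre of $\Gamma$, and they preserve every $Y_c$. Split the chains into their joint eigenspaces. If the half-turn of $Q_i$ acts as $-1$ on a summand, its chains are supported on faces that meet $Q_i$. They involve at most four junctions. So only the chains fixed by all half-turns remain.

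**Second splitting.** In one square, the fixed chains are spanned by the empty simplex $1$ and

$$\sigma=\tfrac14\sum_p[p],\quad \alpha=\sum_p(-1)^p[p],\quad \eta=-\tfrac12\sum_p(-1)^p[p,p+1],\quad \zeta=\sum_p[p,p+1].$$

They satisfy $\partial\sigma=1$, $\partial\eta=\alpha$ and $\partial\alpha=\partial\zeta=0$. Every symmetry multiplies each of them by a sign.

A *monomial* is a join of such chains, one per square. Every face lies within five consecutive squares and $m\ge10$, so we can order the nonempty factors along the ring without ambiguity. The boundary obeys the Leibniz rule, with a factor $-1$ for each preceding node. The *word* of a monomial has, in each position, the letter 0 for $1$ or $\sigma$, the letter 1 for $\alpha$ or $\eta$, and the letter 2 for $\zeta$. The boundary map preserves words.

The fixed chains on plain facets are spanned by the monomials of the corresponding shapes. For the junctions, let $\tau$ multiply each point and side by $(-1)^{\text{value}}$, and let it act factorwise on joins. Then

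$$\tau\sigma=\alpha/4,\qquad\tau\alpha=4\sigma,\qquad\tau\eta=-\zeta/2,\qquad\tau\zeta=-2\eta.$$

The fixed chains of junction $j$ are spanned by the chains $\mu+(-1)^{c_j}\tau\mu$, where $\mu$ is a monomial of that junction's shape. Say that junction $j$ *links* the words of $\mu$ and $\tau\mu$. The chains, and hence the cycles, split as a direct sum over the connected classes of linked words.

A word occurring at junction $j$ has letters in $\{1,2\}$ at positions $j-1,j$, letters in $\{0,1\}$ at positions $j-2,j+1$, and zeros elsewhere. A word occurring at two junctions must therefore be 111 or 121 on three consecutive positions, with zeros elsewhere. If it is centred at $i$, the two junctions are $i$ and $i+1$.

The word 111 is linked only to the words 122 and 221, each of which occurs at one junction. The word 121 centred at $i$ is linked to the words 121 centred at $i-1$ and $i+1$. So every class involves at most two junctions, except the class formed by the $m$ words 121.

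**The remaining summand.** Exactly four monomials of facet shape have the word 121 centred at $i$. On positions $i-2,\dots,i+2$, they are

$$L_i=(\sigma,\eta,\zeta,\alpha,1),\quad R_i=(1,\alpha,\zeta,\eta,\sigma),\quad A_i=(1,\eta,\zeta,\eta,1),\quad B_i=(\sigma,\alpha,\zeta,\alpha,\sigma).$$

Here $A_i$ and $B_i$ are plain, and $\tau R_{i-1}=L_i$. Put

$$p=(1,\eta,\zeta,\alpha,1),\quad q=(\sigma,\alpha,\zeta,\alpha,1),\quad p'=(1,\alpha,\zeta,\eta,1),\quad q'=(1,\alpha,\zeta,\alpha,\sigma).$$

The Leibniz rule gives

$$\partial L_i=p-q,\qquad\partial R_i=-p'-q',\qquad\partial A_i=p+p',\qquad\partial B_i=q'-q.$$

So the cycles in the span of these four monomials are the multiples of $L_i-R_i-A_i-B_i$.

A chain of $Y_c$ in this summand has the form

$$\sum_i\Big(y_i\big(R_{i-1}+(-1)^{c_i}L_i\big)+a_iA_i+a_i'B_i\Big).$$

It is a cycle exactly when $a_i=a_i'=y_{i+1}=-(-1)^{c_i}y_i$ for all $i\in\mathbb Z_m$. The solution space has dimension one if $m+\sum_ic_i$ is even, and dimension zero otherwise. Hence $|b_5(Y)-b_5(Y^0)|=1$. Theorem 3.1 with $D=6$ gives the separating I-NETWORK. ∎

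### A.4 Proof of Theorem 4.2

Take the two octahedra of Appendix A.2.2, and add to $R$ the nodes of a complete graph on $P=\mathbb Z_5$. Give its edge $\{p,q\}$ colour 0 if $q-p=\pm1$, and colour 1 otherwise. Let $Z_f$ be generated by the unions $S=e\cup e'\cup e''$ of one edge from each of the three graphs whose colours sum to $f(s(S))$.

Every node of a square lies on sides of both colours. Every pole lies on spokes of both colours, and every node of $P$ lies on edges of both colours. Thus only the facets depend on $f$, and the family is admissible. The maps $q\mapsto t\pm q$ on $P$ preserve $Z_f$, and the maps $q\mapsto t+2q$ carry $Z_f$ to $Z_{f+1}$.

**Homology.** For $f=0$, the complex contains the join of three cycles of colour 0. This is a 5-sphere, so $b_5>0$. For $f=s_1s_2$, write a 5-cycle as $\sum_{e''}z_{e''}*e''$, where $*$ denotes the join. Each $z_{e''}$ is a 3-cycle of $X_f$ or of the isomorphic complex $X_{f+1}$. It vanishes by Appendix A.2.2, so $b_5=0$.

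**Indistinguishability.** We show that each operation of Definition 3 preserves two properties, which hold initially:

(i) $h_f$ satisfies (3);

(ii) $\omega_f$ is independent of $f$, and vanishes on sets with at least two nodes in $P$.

A step (2) preserves (i) by the proof of Lemma 3, and it leaves $\omega$ unchanged.

Consider a pointwise map. If $|S\cap P|\le1$, some map $q\mapsto t+2q$ on $P$ fixes $S$ pointwise, so $h_f(S)=h_{f+1}(S)$. With (i), this shows that $h_f(S)$ is independent of $f$. Both new features on $S$ are then independent of $f$. If $|S\cap P|\ge2$, the new features are $\varphi(h_f(S),0)$ and $\psi(h_f(S),0)=0$. In both cases (i) and (ii) persist.

Finally, a boundary or coboundary of $\omega_f$ is independent of $f$. It vanishes on sets with at least three nodes in $P$, because all their neighbours have at least two. If $S$ has exactly two nodes in $P$, the reflection of $P$ that exchanges them is an automorphism of $Z_f$ and acts on $S$ as a transposition. Equivariance then forces every oriented feature on $S$ to vanish. So (ii) persists.

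The output $h_f(\emptyset)$ is the feature of a set with no node in $P$. As shown above, it is independent of $f$. ∎
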